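# A sharp limit on the outlier resistance of non-crossing quantile regression

Claude

*Autonomous unpublished manuscript*

SUMMARY

Under standard conditions, fitting linear regression quantiles jointly under a non-crossing constraint does not change their limiting distribution. It is shown that it does change their robustness. With fixed covariates, median regression resists arbitrary changes to any set of responses whose share of the leverage is below $1/2$. For the constrained estimator, on a region containing the design points, the best constant that can replace $1/2$ uniformly over designs is found for every finite set of quantiles and all positive weights. It is below $1/2$ as soon as a second quantile is fitted, and tends to $1-2^{-1/2}$ for dense, equally spaced and equally weighted quantiles. Just above this constant there are designs on which three outliers send every fitted plane to infinity, although median regression resists a fixed proportion of outliers. On particular designs, the constraint can instead protect the extreme quantiles.

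*Some key words:* Breakdown point; Crossing quantile curves; Exact fit; Leverage; Quantile regression; Robustness.

## 1. INTRODUCTION

Resistance to outlying responses is one of the main reasons for using regression quantiles (Koenker and Bassett, 1978). Extreme quantiles have little of it, but when the quantiles are fitted separately, a failure at the 99th percentile cannot affect the median.

Separate fits may cross, however. Bondell, Reich, and Wang (2010) removed the crossing by minimizing a weighted sum of check losses over ordered planes. Their Theorem 1 shows that, under a regular linear quantile model, this estimator has the classical limiting distribution whatever the weights. They used equal weights, found that the constraint stabilizes the estimates, and advised fitting further quantiles near the one of interest. It is natural to ask whether the equivalence can be strengthened to cover robustness.

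Consider the six quantiles $(0.25, 0.5, 0.75, 0.9, 0.95, 0.99)$ of their hurricane analysis. Suppose that a covariate takes each of the values $0$ and $1$ a large number $m$ of times, and the values $\pm m^{1/2}$ and $0.3m$ once each. Median regression stays bounded when a fixed proportion of the responses is corrupted. Yet, as shown in §3, corrupting the single response at $0.3m$ sends all six constrained lines to infinity, including the median.

For the classical median the problem is well understood. Its breakdown point for a fixed design is determined by whether the corrupted points can carry half of the total absolute value of a linear function; see He, Jurečková, Koenker, and Portnoy (1990), Ellis and Morgenthaler (1992), and Mizera and Müller (1999).

No corresponding result for the constrained estimator appears to be available. Takeuchi, Le, Sears, and Smola (2006) noted that non-crossing constraints can disturb the proportion of observations below a fitted curve. Szendrei, Bhattacharjee, and Schaffer (2024) interpreted the constraint as shrinkage toward the parallel planes of Koenker (1984), and the examples below use this connection. The classical breakdown argument does not carry over to the central planes, since these must be controlled after the outer planes, to which they are tied, have already broken down.

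This paper determines the best leverage guarantee that holds for the constrained estimator over all designs, and shows how it depends on the quantiles and weights. Proofs are in the Appendix.

## 2. RESISTANCE TO OUTLYING RESPONSES

### 2·1. *The estimator and the leverage share*

Let $x_1,\ldots,x_n$ be fixed points of a convex polytope $\mathcal D\subset R^p$, not all on one hyperplane. A plane is an affine function $v$ on $R^p$, with norm $\|v\|=\sum_i|v(x_i)|$. Take levels $0<\tau_1<\cdots<\tau_q<1$ and weights $w_t>0$ that sum to one. Write
$$\rho_t(u)=u\{\tau_t-I(u<0)\},\qquad R_t(v)=\sum_{i=1}^n\rho_t\{y_i-v(x_i)\}.$$
The estimator of Bondell et al. (2010) is any family of planes $f=(f_1,\ldots,f_q)$ that minimizes
$$R(f)=\sum_{t=1}^q w_tR_t(f_t)\quad\text{subject to } f_1\le\cdots\le f_q \text{ on }\mathcal D. \tag{1}$$
No model for the responses is assumed.

Let $S\subset\{1,\ldots,n\}$ index the corrupted responses. Level $t$ *resists* $S$ if, whatever the other responses, $f_t$ is bounded over all values of the responses in $S$ and all solutions. The set $S$ *destroys* the fit if, whatever the other responses, those in $S$ can be varied so that the slope of every plane in every solution tends to infinity in norm. Neither notion depends on how ties among solutions are broken.

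The *leverage share* of $S$ is
$$\ell(S)=\max_{v\ne0}\ \|v\|^{-1}\sum_{i\in S}|v(x_i)|.$$
Since $\rho_t$ is subadditive and $\rho_t(u)+\rho_t(-u)=|u|$,
$$R_t(v)-R_t(0)\ge\sum_{i=1}^n\rho_t\{-v(x_i)\}-\sum_{i\in S}|v(x_i)|-\sum_{i\notin S}|y_i|. \tag{2}$$
The first two terms on the right total at least $\{\min(\tau_t,1-\tau_t)-\ell(S)\}\|v\|$. Hence the classical regression quantile resists $S$ when $\ell(S)<\min(\tau_t,1-\tau_t)$. At the median this is the known criterion mentioned in §1.

### 2·2. *A guarantee for every design*

Define
$$\bar\tau=\sum_t w_t\tau_t,\qquad M=\max(\bar\tau,1-\bar\tau),\qquad \Psi(u)=\sum_t w_t\{\min(u,\tau_t)-u\tau_t\}.$$
For $0<\gamma<1/2$, put $r=\gamma/(1-\gamma)$. For a probability vector $\lambda=(\lambda_1,\lambda_2,\lambda_3)$, put
$$\pi_0=\frac{r\lambda_3}{2},\quad \pi_1=\gamma\lambda_2,\quad \pi_2=(1-\gamma)\lambda_1+\frac{\lambda_3}{2},\quad \pi_3=(1-\gamma)\lambda_2+\frac{\lambda_3}{2},\quad \pi_4=\gamma\lambda_1,$$
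so that $\pi_1+\cdots+\pi_4=1$, and let
$$H_\gamma(\lambda)=\Psi(\pi_1+\pi_2)-\Psi(\pi_1)-\Psi(1-\pi_4)-M\pi_0. \tag{3}$$
The *critical share* is
$$\gamma^*=\inf\{\gamma\in(0,1/2): H_\gamma(\lambda)<0\text{ for some }\lambda\},$$
with $\gamma^*=1/2$ if the set is empty. It depends only on the levels and weights.

To interpret (3), consider fitting parallel lines to two samples. One has clean mass $\pi_2$ and high outliers of mass $\pi_4$. The other has clean mass $\pi_3$ and low outliers of mass $\pi_1$. A remote outlier pulls on the slope with moment $\pi_0$. With the intercepts profiled out, the criterion is a rank dispersion function in the sense of Jaeckel (1972), and $H_\gamma(\lambda)$ is its derivative as the slope moves toward the outliers. The first theorem shows that no design, in any dimension, is worse than these.

THEOREM 1. *If $\ell(S)<\min(\tau_t,1-\tau_t,\gamma^*)$, then level $t$ of (1) resists $S$. Moreover, there is a constant $C$, not depending on the responses, such that every solution satisfies*
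$$\|f_t-v\|\le C\max_{i\notin S}|y_i-v(x_i)|$$
*for every plane $v$.*

Nothing is required of the other levels, which may be unbounded. Linear regression splines with fixed knots are covered by taking the B-splines as covariates and $\mathcal D$ as a simplex. Penalized splines are not treated here.

### 2·3. *The guarantee cannot be improved*

Above the critical share, the difference between the two estimators is not limited to a constant factor in the number of outliers.

THEOREM 2. *Let $\gamma^*<\gamma<1/2$. There are $\delta>0$ and, for every large $n$, a design with two covariates such that:*

*(i) every set of at most $\delta n$ points has leverage share below $\gamma$, and so is resisted by every classical regression quantile with level in $[\gamma,1-\gamma]$;*

*(ii) some set of three points destroys the constrained fit.*

*The region $\mathcal D$ may be either the convex hull of the design or its bounding rectangle.*

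COROLLARY 1. *The largest $g$ such that, for all designs and regions as in §2·1, level $t$ resists every $S$ with $\ell(S)<g$ is $\min(\tau_t,1-\tau_t,\gamma^*)$. For the classical estimator it is $\min(\tau_t,1-\tau_t)$.*

Corollary 1 concerns the worst design, and does not give the breakdown point of each particular design. Taking $\lambda=(0,0,1)$ in (3) gives
$$\gamma^*\le\frac{\kappa^*}{1+\kappa^*},\qquad \kappa^*=M^{-1}\sum_t w_t\min(\tau_t,1-\tau_t). \tag{4}$$
If $q\ge2$, then $\kappa^*<1$. Thus no choice of positive weights retains the classical guarantee at the median.

The phenomenon also occurs for designs to which the asymptotic theory applies. Fix a design of size $n_0$ from Theorem 2, map its bounding rectangle to $[0,1]^2$, and replicate every point equally often. With a linear mean and independent standard normal errors, the two estimators are asymptotically equivalent by Theorem 1 of Bondell et al. (2010). The proof of Theorem 2 is unaffected by replication. Hence the classical median resists a proportion $\delta$ of outliers, while a proportion $3/n_0$, which can be arbitrarily small, destroys the constrained fit.

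## 3. AN EXAMPLE WITH ONE COVARIATE

On a particular design the constraint may either help or harm. In the following example both effects are determined exactly.

THEOREM 3. *Fix $\kappa>0$. Take $m$ points at $0$, $m$ points at $1$, and one point at each of $-m^{1/2}$, $m^{1/2}$ and $\kappa m$. Let $\mathcal D$ be any compact interval containing them. For all large $m$:*

*(i) if $\kappa>\kappa^*$, the single point at $\kappa m$ destroys the constrained fit;*

*(ii) if $\kappa<\kappa^*$, every level resists every set of at most $\delta m$ points, where $\delta>0$ does not depend on $m$.*

The case $q=1$ is the classical estimator, whose threshold at level $\tau$ is therefore $\min(\tau,1-\tau)/\max(\tau,1-\tau)$. The constraint replaces these separate thresholds by the common value $\kappa^*$. Levels whose own threshold is smaller gain stability, and the more central levels lose it.

## 4. CHOOSING THE QUANTILES AND WEIGHTS

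### 4·1. *Adding quantiles*

Summing (2) over $t$ shows that all levels resist $S$ when $\ell(S)<\min(\tau_1,1-\tau_q)$. By Theorem 2, therefore, $\gamma^*\ge\min(\tau_1,1-\tau_q)$. For the three equally weighted quartiles, $\Psi'(\gamma)=1/6<rM$ when $1/4<\gamma<1/2$, and (A3) below gives $\gamma^*=1/4$. Fitting the two outer quartiles thus halves the guarantee for the median. A dense grid does slightly better.

COROLLARY 2. *If the distribution with mass $w_t$ at $\tau_t$ converges weakly to the uniform distribution on $(0,1)$, then $\gamma^*\to1-2^{-1/2}\approx0.293$.*

This constant is familiar as the breakdown point of the Hodges–Lehmann estimator (Hodges, 1967), and $\lambda=(1/2,1/2,0)$ gives the two-sample form of that calculation. That it is also a guarantee, for planes that need not be parallel and for all designs, is the content of Theorem 1.

If levels are instead added so that the weight concentrates at some $\tau_0$, the bound in (4) tends to $\min(\tau_0,1-\tau_0)$. Saturating the neighbourhood of an extreme quantile therefore reduces the guarantee for the median to at most that of the extreme quantile.

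### 4·2. *The hurricane quantiles*

For the six equally weighted levels of §1, $M=4.34/6$. At $\gamma=0.19$ and $\lambda=(10/19,0,9/19)$,
$$6H_\gamma(\lambda)\approx0.5245-0.2940-0.2411<0.$$
Hence $\gamma^*\le0.19$, compared with classical guarantees of $0.5$ for the median and $0.25$ for the quartiles.

In Theorem 3, $\kappa^*=1.16/4.34\approx0.267$, while the six classical thresholds are $1/3$, $1$, $1/3$, $1/9$, $1/19$ and $1/99$. The upper three levels gain at the expense of the lower three, and $\kappa=0.3$ gives the example of §1. These statements concern the choice of levels, and not the cyclone data themselves.

### 4·3. *Changing the weights*

Suppose that the median is fitted with weight $w_0$. Subtracting the median plane $v$ from every plane preserves feasibility, and raises the weighted loss of the other levels by at most $(1-w_0)\|v\|$. By (2), the median therefore resists $S$ whenever $w_0\{1/2-\ell(S)\}>1-w_0$. Theorem 2 then gives
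$$\gamma^*\ge 1/2-(1-w_0)/w_0.$$
The classical guarantee can thus be approached at every level by weighting the median heavily. Under the conditions of Bondell et al. (2010), this has no first-order asymptotic cost.

The classical guarantee is attained by a sequential fit of the kind proposed by Wu and Liu (2009), started at the median and continued outward. At each step the previous plane is feasible, so (2) bounds the new plane in terms of it. The loss in Corollary 1 is therefore due to the joint criterion, and not to non-crossing itself.

## APPENDIX

### *Reduction to an exact fit*

The link between breakdown and exact fit is standard (Ellis and Morgenthaler, 1992). Here it follows from Theorem 10.5 of Schrijver (1986). That theorem states that if $\max\{c^Tz:Az\le b\}$ and $\max\{c^Tz:Az\le b'\}$ are finite, then every solution of the first is within $C_A\|b-b'\|_\infty$ of a solution of the second, where $C_A$ depends only on $A$.

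Problem (1) is a linear program in which $y$ enters only the right-hand side. Its solutions are equivariant under positive rescaling of $y$ and under addition of a plane. Two consequences will be used.

(a) If $f_t=0$ in every solution for every $y$ vanishing outside $S$, then the bound in Theorem 1 holds. To see this, subtract $v$ and replace the responses outside $S$ by zero.

(b) Suppose that $y^0$ vanishes outside $S$, and that the slopes of all planes in all of its solutions are bounded away from zero. Then $S$ destroys the fit. Indeed, every solution for $y+Ky^0$ is within a fixed distance of $K$ times a solution for $y^0$, and $K$ may tend to infinity.

### *Proof of Theorem 1*

By (a), assume that $y_i=0$ for $i\notin S$, and let $f$ be a solution. Choose $\gamma$ with
$$\ell(S)<\gamma<\min(\tau_t,1-\tau_t,\gamma^*),$$
such that neither $\gamma$ nor $1-\gamma$ is a level. Then $H_\gamma\ge0$. Call $s$ central if $\gamma<\tau_s<1-\gamma$, and let the central indices be $j,\ldots,k$; they include $t$. A feasible family with zero central planes will be constructed and compared with $f$.

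*Step 1: choice of coefficients.* For $j\le c<k$, let $\mathcal L_c$ be the polytope of vectors $L\in[0,1]^q$ such that $L_s=I(s>c)$ for central $s$, and $L_s$ is nonincreasing on each of the ranges $s<j$ and $s>k$. Let $\mathcal L_{j-1}=\{(1,\ldots,1)\}$ and $\mathcal L_k=\{(0,\ldots,0)\}$. For $L\in\mathcal L_c$, put
$$\begin{aligned}
P&=\sum_s w_s\{I(s>c)-\tau_s\}L_s, & T&=\sum_s w_s\tau_sL_s,\\
Q&=\sum_s w_s\{\tau_s-I(s>c)\}(1-L_s), & U&=\sum_s w_s(1-\tau_s)(1-L_s).
\end{aligned}$$
Then $0\le T,U\le M$, and
$$P-Q=\sum_{s>c}w_s-\bar\tau. \tag{A1}$$
It will be shown that, for each $c=j-1,\ldots,k$, some $L\in\mathcal L_c$ satisfies
$$P\ge rT,\qquad Q\ge rU,\qquad P+Q\ge rM. \tag{A2}$$

For small $\varepsilon>0$,
$$\begin{aligned}
H_\gamma(0,1-\varepsilon,\varepsilon)&=\varepsilon\{\Psi'(\gamma)-rM\}/2,\\
H_\gamma(1-\varepsilon,0,\varepsilon)&=\varepsilon\{-\Psi'(1-\gamma)-rM\}/2.
\end{aligned} \tag{A3}$$
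If $c=j-1$, then $Q=U=0$ and $P=\Psi'(\gamma)\ge rM$. If $c=k$, then $P=T=0$ and $Q=-\Psi'(1-\gamma)\ge rM$. This gives (A2) in both cases.

For $j\le c<k$, consider
$$G(L,\lambda)=\pi_2P+\pi_3Q-\pi_4T-\pi_1U-\pi_0M.$$
This is affine in each argument, and (A2) says that $G\ge0$ at the three vertices of the simplex of $\lambda$. By the minimax theorem, it suffices to find, for each $\lambda$, an $L\in\mathcal L_c$ with $G(L,\lambda)\ge0$.

Write $u=\pi_1+\pi_2$, so that $\pi_1\le\gamma\le u\le1-\gamma\le1-\pi_4$. With $\tau=\tau_s$, the contribution of level $s$ to $G+\pi_0M$ is $w_s$ times the entry in the middle column below.

| Case | Contribution | Range of $\tau$ |
|---|---|---|
| $s\le c,\ L_s=1$ | $-(\pi_2+\pi_4)\tau$ | $[0,\pi_1]$ |
| $s\le c,\ L_s=0$ | $\pi_3\tau-\pi_1(1-\tau)$ | $[\pi_1,u]$ |
| $s>c,\ L_s=1$ | $\pi_2(1-\tau)-\pi_4\tau$ | $[u,1-\pi_4]$ |
| $s>c,\ L_s=0$ | $-(\pi_1+\pi_3)(1-\tau)$ | $[1-\pi_4,1]$ |

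On the range shown, each entry equals
$$h(\tau)=\min(u,\tau)-\min(\pi_1,\tau)-\min(1-\pi_4,\tau)+(\pi_1+\pi_3)\tau,$$
and $\sum_s w_sh(\tau_s)=H_\gamma(\lambda)+\pi_0M$. The second entry minus the third is $\tau-u$, so on $[\pi_1,1-\pi_4]$ the function $h$ is the smaller of these two.

Take $L_s=I(\tau_s\le\pi_1)$ for $s<j$, and $L_s=I(\tau_s\le1-\pi_4)$ for $s>k$. This defines an element of $\mathcal L_c$. Each noncentral level contributes exactly $w_sh(\tau_s)$, and each central level at least that. Hence $G(L,\lambda)\ge H_\gamma(\lambda)\ge0$, which proves (A2). For each $c$, fix a vector $L^c$ satisfying (A2), with values $P_c,Q_c,T_c,U_c$.

*Step 2: a competing family.* Define
$$e_s=f_j+\sum_{c=j}^{k-1}L^c_s(f_{c+1}-f_c),\qquad g_s=f_s-e_s.$$
For central $s$, $g_s=0$. Otherwise,
$$g_s=\begin{cases}
f_s-f_k+\sum_{c=j}^{k-1}(1-L_s^c)(f_{c+1}-f_c), & s>k,\\[2pt]
f_s-f_j-\sum_{c=j}^{k-1}L_s^c(f_{c+1}-f_c), & s<j.
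\end{cases}$$
On $\mathcal D$, the first expression is nonnegative, the second is nonpositive, and both are nondecreasing in $s$. Thus $g$ is feasible.

Fix a design point $x_i$, and let $d_s=f_s(x_i)$ have positive and negative parts $d_s^+$ and $d_s^-$. Put
$$a_c=d_{c+1}^+-d_c^+,\qquad b_c=d_c^--d_{c+1}^-\qquad (j\le c<k),$$
together with $a_{j-1}=d_j^+$, $b_k=d_k^-$ and $a_k=b_{j-1}=0$. All of these are nonnegative. For central $s$, $d_s^+=\sum_{c<s}a_c$ and $d_s^-=\sum_{c\ge s}b_c$. For every $s$,
$$e_s(x_i)=\sum_{c=j-1}^k\{a_cL_s^c-b_c(1-L_s^c)\}. \tag{A4}$$

Now replace $f$ by $g$. If $i\in S$, subadditivity and (A4) show that the weighted loss at $x_i$ rises by at most
$$\sum_s w_s\rho_s\{e_s(x_i)\}\le\sum_c(a_cT_c+b_cU_c). \tag{A5}$$
If $i\notin S$, then $y_i=0$, and the loss at a central level falls by $(1-\tau_s)d_s^++\tau_sd_s^-$. For $s>k$, the new loss is $(1-\tau_s)g_s(x_i)$ and the old loss is at least $(1-\tau_s)d_s$, so the fall is at least $(1-\tau_s)e_s(x_i)$. For $s<j$, it is similarly at least $-\tau_se_s(x_i)$. By (A4), the weighted loss at $x_i$ falls by at least
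$$\sum_c(a_cP_c+b_cQ_c). \tag{A6}$$

*Step 3: use of the leverage share.* Put
$$P_c'=\min(P_c,Q_c+rM),\qquad Q_c'=\min(Q_c,P_c+rM),\qquad \Phi_i=\sum_c(a_cP_c'+b_cQ_c').$$
Since $P_c,Q_c\ge0$ and $T_c,U_c\le M$, the inequalities (A2) also hold for $P_c'$ and $Q_c'$. Hence (A5) is at most $\Phi_i/r$, and (A6) is at least $\Phi_i$.

The difference $D_c=P_c'-Q_c'$ is $P_c-Q_c$ truncated to $[-rM,rM]$. By (A1) it is nonincreasing in $c$, and by Step 1, $D_{j-1}=rM$ and $D_k=-rM$. Therefore
$$\nu_s=(D_{s-1}-D_s)/2\quad(j\le s\le k),\qquad \xi_c=(P_c'+Q_c'-rM)/2$$
are nonnegative, with $\xi_{j-1}=\xi_k=0$. Moreover, $P_c'=\xi_c+\sum_{s>c}\nu_s$ and $Q_c'=\xi_c+\sum_{s\le c}\nu_s$. Substitution gives
$$\Phi_i=\sum_{s=j}^k\nu_s|f_s(x_i)|+\sum_{c=j}^{k-1}\xi_c|f_{c+1}(x_i)-f_c(x_i)|.$$
This is a nonnegative combination of absolute values of planes, with coefficients that do not depend on $i$. Hence $\sum_{i\in S}\Phi_i\le\ell(S)\sum_i\Phi_i$, and
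$$0\ge R(f)-R(g)\ge\sum_{i\notin S}\Phi_i-r^{-1}\sum_{i\in S}\Phi_i\ge\{1-\ell(S)/\gamma\}\sum_i\Phi_i.$$
It follows that every $\Phi_i$ is zero. Now $P_c'\ge rT_c>0$ for $c<k$, and $Q_c'\ge rU_c>0$ for $c\ge j$, so every $a_c$ and $b_c$ is zero. The central planes thus vanish at all design points, and $f_t=0$.

### *Proof of Theorem 2*

Choose $\gamma'<\gamma$ and $\lambda$ with $H_{\gamma'}(\lambda)<0$. By continuity, all coordinates of $\lambda$ may be taken positive. Let $r$ and $\pi_0,\ldots,\pi_4$ correspond to $\gamma'$ and $\lambda$. Let $\sigma=1$ if $\bar\tau\ge1/2$, and $\sigma=-1$ otherwise, so that $\sum_t w_t\rho_t(\sigma)=M$. Put $B=1/\min(\tau_1,1-\tau_q)$ and $m=n/(B+\pi_2+\pi_3)$.

The set $S$ consists of the three points
$$(\pi_4m,\pi_4m),\qquad(\pi_1m,0),\qquad(0,\sigma\pi_0m).$$
Add the two points $(0,\pm m^{1/2})$. Place $\lfloor\pi_2m\rfloor$ points at $(1,1)$, $\lfloor\pi_3m\rfloor$ points at $(1,0)$, and the remaining $Bm+O(1)$ points at the origin. Write a plane as $\mu+\alpha x^{(1)}+\beta x^{(2)}$.

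*Part (i).* Uniformly over bounded coefficients, $m^{-1}$ times the sum of the absolute values of the plane at the five isolated points tends to
$$\pi_4|\alpha+\beta|+\pi_1|\alpha|+\pi_0|\beta|\le r(\pi_2|\alpha+\beta|+\pi_3|\alpha|),$$
where $\pi_4+\pi_0=r\pi_2$ and $\pi_1+\pi_0=r\pi_3$ have been used. The corresponding limit for the other points is
$$B|\mu|+\pi_2|\mu+\alpha+\beta|+\pi_3|\mu+\alpha|\ge\pi_2|\alpha+\beta|+\pi_3|\alpha|,$$
and its left side is a norm. The five points therefore have leverage share at most $\gamma'+o(1)$. Every other point belongs to a group of at least $\delta_0n$ identical points, for some fixed $\delta_0>0$, and so has share at most $1/(\delta_0n)$. Since $\ell$ is subadditive, (i) holds with $\delta=\delta_0(\gamma-\gamma')/2$.

*Part (ii).* Let $y^0$ take the values $\pi_4m$, $-\pi_1m$ and $\sigma\pi_0m$ at the respective points of $S$, and zero elsewhere. Then $R/m$ converges, uniformly on bounded sets, to
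$$\begin{aligned}
R_\infty=\sum_t w_t\big[&B\rho_t(-\mu_t)+\pi_2\rho_t(-\mu_t-\alpha_t-\beta_t)+\pi_3\rho_t(-\mu_t-\alpha_t)\\
&+\pi_4\rho_t(1-\alpha_t-\beta_t)+\pi_1\rho_t(-1-\alpha_t)+\pi_0\rho_t\{\sigma(1-\beta_t)\}\big].
\end{aligned}$$
Since $R(0)/m$ is bounded, the three groups keep the coefficients of all solutions bounded.

Consider any limit point of solutions. The constraints at $(0,\pm m^{1/2})$ force a common value $\beta_t=\beta$. Those at the origin and at $(\pi_1m,0)$ force $\mu_t$ and $\alpha_t$ to be nondecreasing. Conversely, every family with these properties is feasible for every $m$, because $x^{(1)}\ge0$ on $\mathcal D$. The limit point thus minimizes $R_\infty$ over such families.

Let $\varphi(\beta)$ be the minimum over these families for fixed $\beta$; it is convex. By the choice of $B$, setting every $\mu_t$ to zero does not increase $R_\infty$. The terms involving $\alpha_t$ then sum to $w_tE\rho_t(Z-\alpha_t)$, where $Z$ takes the values $-1,-\beta,0,1-\beta$ with probabilities $\pi_1,\pi_2,\pi_3,\pi_4$. These terms are minimized by quantiles of $Z$, which are ordered. Their minimum total is $\int\Psi\{\mathrm{pr}(Z\le z)\}\,dz$. Hence, for $0\le\beta\le1$,
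$$\varphi(\beta)=\beta\,\Psi(\pi_1+\pi_2)+(1-\beta)\{\Psi(\pi_1)+\Psi(1-\pi_4)+M\pi_0\}.$$
The slope is $H_{\gamma'}(\lambda)<0$, so every minimizer of $\varphi$ is at least one. For large $n$, every solution therefore has $\beta_t>1/2$ for all $t$, and (b) applies.

### *Proof of Corollary 1*

In view of Theorems 1 and 2 and inequality (2), it remains to show that neither constant exceeds $\min(\tau_t,1-\tau_t)$. Place $m$ points at each end of $\mathcal D=[0,1]$. The sample quantiles of the two groups can be chosen in order, so every constrained solution consists of classical solutions. A subset $S$ of one group has $\ell(S)=|S|/m$. If this exceeds $\min(\tau_t,1-\tau_t)$, then $S$ can carry the $\tau_t$ quantile of that group to infinity. Letting $m$ grow gives the result.

### *Proof of Theorem 3*

Write $f_t(x)=\alpha_t+\beta_tx$. Feasibility at $\pm m^{1/2}$ gives
$$|\beta_t-\beta_s|\le m^{-1/2}|\alpha_t-\alpha_s|. \tag{A7}$$
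For a common slope $\beta$, the minimum of $\sum_t w_t\{\rho_t(-\alpha_t)+\rho_t(-\alpha_t-\beta)\}$ over the intercepts is $2\Psi(1/2)|\beta|=M\kappa^*|\beta|$, and it is attained by ordered intercepts.

For (i), take the response $\sigma\kappa m$ at $\kappa m$, with $\sigma$ as above, and zero elsewhere. As in the proof of Theorem 2, the solutions are bounded, and each limit point has a common slope minimizing
$$M\kappa^*|\beta|+\kappa\sum_t w_t\rho_t(\sigma-\beta).$$
This equals $M\kappa$ at $\beta=0$ and $M\kappa^*$ at $\beta=\sigma$. If $\kappa>\kappa^*$, zero is not a minimizer, and (b) applies.

For (ii), let $y$ vanish outside $S$, and enlarge $S$ to contain the three isolated points. Let $J(f)$ be the weighted sum of the right sides of (2) at $v=f_t$. Then $R(f)-R(0)\ge J(f)$, and $J$ is positively homogeneous. Uniformly over families whose largest absolute coefficient is one,
$$\frac{J(f)}m\ge\sum_t w_t\{\rho_t(-\alpha_t)+\rho_t(-\alpha_t-\beta_t)-\kappa\rho_t(\beta_t)\}-\frac{2|S|}{m}-o(1).$$
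If the slopes have a common value $\beta$, the sum is at least $M(\kappa^*-\kappa)|\beta|$, and it is also positive when $\beta=0$. By compactness and (A7), it exceeds some fixed $\eta>0$ for all normalized feasible families once $m$ is large. If $|S|\le\eta m/4+3$, then $J(f)>0$ for every feasible $f\ne0$. Zero is thus the only solution, and (a) applies.

### *Proof of Corollary 2*

Let $H^0_\gamma$ denote (3) with $\Psi(u)=u(1-u)/2$ and $M=1/2$. Writing $\chi=2(1-\gamma)^2-1$, expansion gives
$$2H_\gamma^0(\lambda)=\chi\lambda_1\lambda_2+\frac{\chi}{2(1-\gamma)}(\lambda_1+\lambda_2)\lambda_3+\frac{1-3\gamma}{4(1-\gamma)}\lambda_3^2.$$
If $1-2^{-1/2}<\gamma<1/2$, this is negative at $\lambda=(1/2,1/2,0)$. If $\gamma_1<1-2^{-1/2}$, the three coefficients are bounded below by a positive constant for $\gamma\le\gamma_1$. In that range, $H_\gamma^0\ge\eta(1-\lambda_1)(1-\lambda_2)$ for some $\eta>0$.

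Since the uniform distribution is continuous, weak convergence implies that $\varepsilon=\sup_u|\Psi'(u)-(1/2-u)|$ tends to zero, the supremum being over points of differentiability. Also $|M-1/2|\le\varepsilon$. Now $H_\gamma+M\pi_0$ is the integral of $\Psi'$ over $[\pi_1,\pi_1+\pi_2]\cup[1-\pi_4,1]$, and is also minus its integral over the complement in $[0,1]$. Hence
$$|H_\gamma-H^0_\gamma|\le\varepsilon\{\min(\pi_2+\pi_4,\pi_1+\pi_3)+\pi_0\}\le\varepsilon\min(1-\lambda_1,1-\lambda_2)\le2\varepsilon(1-\lambda_1)(1-\lambda_2).$$
Thus eventually $H_\gamma\ge0$ for all $\gamma\le\gamma_1$, while $H_\gamma(1/2,1/2,0)$ is eventually negative for each fixed $\gamma\in(1-2^{-1/2},1/2)$. The result follows.
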